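# Exponential Backoff Can Overturn the Back-of-the-Envelope Rule in CSMA Networks with Long Fixed-Length Packets

Claude

*Autonomous unpublished manuscript*

*Abstract*

**The back-of-the-envelope (BoE) rule of Liew, Kai, Leung and Wong rests on the principle that a CSMA network with long packets spends nearly all of its time in maximum independent sets (MIS). We ask whether this principle survives when collisions enlarge the contention window. Our model is slotted CSMA with saturated links, Bianchi's countdown rule, and packets and collisions of a fixed length $T\to\infty$. For a finite nondecreasing table of windows of size at least two, with no retry limit, the principle holds on every contention graph if and only if the table is constant. For every other such table, and for the standard 802.11 tables with their retry limit, we prove three negative results. There is a unit disk network in which an MIS transmits for an exponentially small fraction of the time. There are networks whose total throughput is below the BoE prediction by an arbitrarily large factor. Finally, it is NP-hard to decide whether a link with BoE throughput 1 has limiting throughput 1 or 0. The cause is that backoff makes some groups of links repel one another in time, so that they are almost never idle together.**

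*Keywords*: **CSMA; 802.11; exponential backoff; maximum independent set; starvation; desynchronization.**

## 1. INTRODUCTION

This paper is about the limit of link throughputs in a CSMA network as countdown time becomes negligible against transmission time. Liew *et al.* [1] proposed a simple answer, BoE: the throughput of a link is the fraction of the MIS of the contention graph that contain it. Their Proposition 1, which we call the **MIS principle**, says that the network is almost always in an MIS. They derived it for a collision-free model and showed that the stationary law of that model is insensitive to the timer distributions. They treated the collisions and exponential backoff of 802.11 as a perturbation.

Much earlier and later work supports this view. The collision-free product form goes back to Boorstyn *et al.* [2]. Jiang and Walrand [3] found a product form with collisions and fixed attempt probabilities. Kai and Liew [4] found the effect of collisions on throughput to be small, and Sun *et al.* [5] recently treated more general topologies with given attempt probabilities. In the collision-free model, starvation on a fixed graph lasts a time polynomial in the ratio of transmission time to countdown time [6, 7].

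Exponential backoff has mainly been analyzed through decoupling approximations and mean-field limits [8, 9]. We know of no earlier result that decides whether it preserves the MIS principle on a fixed graph. One might expect that it does, since it changes attempt rates only by bounded factors.

To see why it does not, observe that with fixed-length packets a clique of links is idle for a few slots once every $T$ slots or so. The position of this idle period modulo $T$ is a slowly drifting **phase**. A link that hears two cliques counts down only when their phases meet. With a constant window, the product form forces them to meet often.

With exponential backoff, the drift can depend on the cyclic order of the phases. We couple the two cliques to a third, whose phase sweeps around the circle relative to theirs. Whichever arc between the first two phases contains the third one shrinks. The longer arc contains it more often, so the first two phases move apart. Their common neighbors are then locked out for an exponentially long time.

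Phase interaction is familiar from pulse-coupled oscillators [10], and DESYNC [11] produces repulsion by design. Here it arises from ordinary backoff, with the same parameters at every link.

The **logical order of the results** is as follows. Section 2 gives the model and the theorems. Section 3 proves a steering lemma and handles constant windows. Section 4 constructs the repelling cliques and proves a general lock-out theorem, and section 5 applies it. The appendices contain the supporting calculations.

## 2. PROTOCOL MODEL AND MAIN RESULTS

Links are the vertices of a finite contention graph and always have packets. Fix windows $2\le W_0\le\dots\le W_m=W$.

**Protocol**

1. A link is *blocked* in a slot if it or a neighbor is continuing a transmission begun in an earlier slot.
2. In each slot, every unblocked link decrements its counter. If the counter reaches zero, the link starts transmitting in that slot, for $T$ slots.
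3. A transmission collides if a neighbor starts in the same slot. Otherwise it succeeds.
4. A success resets the link's stage to 0. A collision raises it by one, up to $m$.
5. When a transmission ends, the link draws a counter uniformly from $\{1,\dots,W_s\}$, where $s$ is its new stage.

With a *retry limit*, a collision at stage $m$ resets the stage to 0. As in [8], a slot in which a neighbor starts is counted. The countdown overhead of [1] is of order $1/T$.

The network is a finite Markov chain, and our statements hold for each of its stationary distributions. The throughput $Th_v$ is the probability that link $v$ is in a successful transmission. A slot is **full** if the transmitting links include an MIS. The MIS principle says that $\Pr(\text{full})\to1$ as $T\to\infty$.

**Definition of a Responsive Rule:** Let $\bar W$ be the long-run mean window of a link whose attempts all collide. It equals $W_m$ without a retry limit, and the average of the $W_s$ with one. For two mutually adjacent links in isolation, let $\kappa$ be the fraction of busy periods that are collisions. The backoff rule is *responsive* if $\kappa>1/\bar W$.

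**Lemma 1:** Without a retry limit, every table with $W_0<W_m$ is responsive. With a retry limit, the 802.11 tables $(16,32,\dots,1024)$ and $(32,64,\dots,1024,1024)$ are responsive.

The proof is in appendix A.

**Theorem 1:** (a) If $W_0=W_m$, then $\Pr(\text{full})=1-O(1/T)$ on every graph.

(b) For every responsive rule there are a unit disk graph and $a>0$ such that $\Pr(\text{full})\le e^{-aT}$ for all large $T$.

**Theorem 2:** For every responsive rule there is a constant $C_0$ with the following property. For each $n\ge3$ there is a graph with $n+C_0$ links, of which $n$ have BoE throughput 1 and true throughput at most $e^{-aT}$, for some $a>0$ and all large $T$. Its total throughput is at most $3+o(1)$, while BoE predicts $n+1$.

Exponential starvation is the worst possible: for every table and graph there is a $C$ such that $Th_v\ge e^{-CT}$ for all $v$.

**Theorem 3:** Fix a responsive rule. Suppose we are given a graph and a link $v$, with the promise that $v$ belongs to every MIS and that $Th_v$ tends to 0 or to 1 as $T\to\infty$. It is NP-hard to decide which.

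## 3. STEERING AND CONSTANT WINDOWS

### 3.1 Steering the Phases

A *round* is $T$ slots. The *phase* of a transmitting link is its starting slot modulo $T$. Adjacent transmitting links have the same phase.

We say that an outcome can be **forced** if it follows from prescribing a bounded number of draws over a bounded number of rounds. The bounds may depend on the graph and the table, but not on $T$ or the initial state. A forced outcome thus has probability bounded away from zero.

A state is **settled** if every silent link has two transmitting neighbors with different phases.

**Lemma 2:** (i) From any state, one can force a settled state in which the initially transmitting links still transmit, with unchanged phases.

(ii) Let $D$ be an independent set of transmitting links and let $v\in D$. One can force a state in which all of $D$ transmits, $v$ is delayed by one slot, and the other phases in $D$ are unchanged.

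(iii) From any state, $O(T)$ forced steps lead to a state in which all links transmit with one phase.

**Proof:** (i) Let every draw be 1. Each transmitting link then restarts immediately, so the transmitting set only grows. Silent links can make only boundedly many decrements in total. Hence a round soon occurs in which no silent link is ever unblocked. The state is then settled, because a link whose transmitting neighbors share one phase is unblocked at that phase.

(ii) Settle the state. When the transmission of $v$ ends, let $v$ and its transmitting neighbors draw 2, and let all other draws be 1. In the next slot no neighbor of $v$ starts, since the silent ones are blocked. So $v$ starts one slot late. The rest of $D$ restarts on time.

(iii) Start with $D$ empty. Align the phases of $D$ by (ii), and settle. If some transmitting link is neither in $D$ nor adjacent to it, add that link to $D$ and repeat. At the end all transmitting links share one phase. The state is settled, so no link is silent. □

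After (iii), any chosen link succeeds if it draws 1 and all others draw 2. This proves the lower bound in Theorem 2.

### 3.2 The Product Form

The following argument is a uniform-counter version of the product forms in [1, 3].

**Proof of Theorem 1(a):** At the end of a slot, describe each transmitting link by its age in $\{1,\dots,T\}$ and each silent link by its counter $r\in\{1,\dots,W-1\}$. Adjacent transmitting links have equal ages. Give a state the weight $\prod_{\text{silent}}(W-r)/W$.

The links of age at least 2 determine the set $U$ of links that were unblocked in the current slot. One slot earlier, each link of $U$ was silent or had age $T$, and all combinations are allowed. Its counter before the decrement therefore equals $r$ with weight $(W-r)/W+1/W$. After the decrement, this gives weight 1 for starting and weight $(W-r')/W$ for a remaining counter $r'$. Thus the weights are stationary. By Lemma 2(iii), the stationary law is unique.

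Summing over ages and counters gives

$$\Pr(\text{transmitting set}=A)\ \propto\ T^{\,\mathrm{comp}(A)}\Big(\frac2{W-1}\Big)^{|A|},$$

where $\mathrm{comp}(A)$ counts connected components. The largest exponent is the size of an MIS, and every set attaining it contains an MIS. □

## 4. HOW BACKOFF KEEPS PHASES APART

Fix a responsive rule and put

$$p=\frac2{\bar W+1},\qquad d=\frac{W_0-1}2,\qquad \eta=\frac12\Big(\kappa-\frac1{\bar W}\Big)>0 .$$

Here $p$ is the attempt probability of a link that always collides, and $d$ is the mean number of idle slots between packets of a lone link.

### 4.1 The Core

The **core of order $k\ge2$** has integer parameters $K\le N$. Its links are partitioned into two kinds of cliques.

- For $1\le i\le k$, the clique $Q_i$ consists of a link $w_i$ and, for each $j\ne i$, a set $B_{ij}$ of $N$ links.
- For each pair $\{i,j\}$, the **sweeper** $X_{ij}$ consists of three links $u_{ij},u_{ji},y_{ij}$ and a set $M_{ij}$ of $N+K$ links.

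In addition, $B_{ij}\cup B_{ji}\cup M_{ij}$ is a clique, and $u_{ij}$ is adjacent to all of $B_{ij}$. There are no other edges.

We call the sets $B_{ij}$ and $M_{ij}$ **crowds**. The three crowds of a pair form a **sensor**.

Put $\varepsilon=(1-p)^K$. We will take $\varepsilon$ small, then $N$ large, and finally $T\to\infty$. In sections 4.2–4.4, constants hidden in $O(\cdot)$ are bounded by polynomials in $k$ that depend only on the backoff rule.

### 4.2 Dependence of Drift on Cyclic Order

Each clique alternates between transmissions and *contentions*. A contention lasts at most $W$ slots, because $w_i$ and $y_{ij}$ have no core neighbors outside their own cliques.

When the phases are well separated, contentions occur one at a time in a fixed cyclic order. The counters, stages and transmitting sets then form a finite Markov chain that does not involve $T$. We call it the **round chain**. In it, at most one crowd of each sensor has transmitting links at any time. That crowd is the sensor's **holder**.

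Put $q=(1-p)^N$. Call a quantity *negligible* if it is at most $\mathrm{poly}(k,N)e^{-cN}$, where $c>0$ depends only on the backoff rule.

**Lemma 3:** In any stationary round chain, the following hold.

(i) Up to negligible error, every sensor has a holder and the cliques are distributed as follows, independently given the holders. In a clique containing a holder, the links not blocked from outside start in the first slot independently with probability $p$. In any other $Q_i$, the link $w_i$ contends alone at stage 0. In any other sweeper, two links contend as in the stationary two-link network.

(ii) Up to frequency $q$ times a negligible quantity, holders change only as follows. A holder $C$ is entirely silent in the first slot with probability $(1-p)^{|C|}$, the other links being distributed as in (i). If another link of its clique starts in that slot, $C$ is *released*. The first crowd of its sensor to be unblocked afterwards becomes the holder.

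Appendix B gives the proof.

Let $\chi_{ij}=1$ if $X_{ij}$ comes after $Q_i$ and before $Q_j$ in the cyclic order, and let $\chi_{ij}=0$ otherwise. Define

$$A=\varepsilon(1-p)(2-p),\qquad \mu=dA\eta,\qquad v_0=d-(k-1)dA .$$

**Lemma 4:** Suppose $\varepsilon$ is below a suitable inverse polynomial in $k$, and $N$ exceeds a suitable polynomial in $k$ and $1/\varepsilon$. In any stationary round chain, the mean number of idle slots per contention is $O(\varepsilon)$ for each sweeper. For $Q_i$ it is

$$v_0+\mu\sum_{j\ne i}\chi_{ij}+O(\varepsilon^2).\tag{1}$$

**Proof:** Take $N$ so large that the negligible terms are at most $\varepsilon^2$. Consider a sensor whose cliques contend in the order $X_{ij},Q_i,Q_j$. By Lemma 3, its holder changes at the following rates, in units of $q$.

| Change | Condition at release | Rate |
|---|---|---|
| $M_{ij}\to B_{ij}$ | $u_{ij}$ is silent; $u_{ji}$ or $y_{ij}$ starts | $\varepsilon p(1-p)(2-p)$ |
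| $M_{ij}\to B_{ji}$ | $u_{ij}$ starts; $u_{ji}$ is silent | $\varepsilon p(1-p)$ |
| $B_{ij}\to B_{ji}$ | $u_{ji}$ is not transmitting | $h(1-\kappa)/2$ |
| $B_{ij}\to M_{ij}$ | $u_{ji}$ is transmitting | $h(1+\kappa)/2$ |
| $B_{ji}\to M_{ij}$ | always | $h$ |

Here $h\in[p,1]$ is the probability that another link of the released crowd's clique starts. It equals $p$ when that clique contains no other holder. The third and fourth rows use the fact that, while $B_{ij}$ holds, the sweeper consists of $u_{ji}$ and $y_{ij}$ contending symmetrically.

Let $Z$ count the sensors not held by their $M$-crowd. Balancing the flows between $Z=z$ and $Z=z+1$ gives

$$\tfrac p2\Pr(Z=z+1)\le k^2\varepsilon\Pr(Z=z)+O(\varepsilon^2).$$

Hence $\Pr(Z\ge1)=O(\varepsilon)$ and $\Pr(Z\ge2)=O(\varepsilon^2)$. Up to errors $O(\varepsilon^2)$ we may therefore put $h=p$. Flow balance for the two $B$-crowds now gives

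$$\Pr(B_{ij}\text{ holds})=A+O(\varepsilon^2),$$

$$\Pr(B_{ji}\text{ holds})=A\Big(\frac1{2-p}+\frac{1-\kappa}2\Big)+O(\varepsilon^2)=A(1-\eta)+O(\varepsilon^2).$$

In either order, then, $B_{ij}$ holds with probability $A(1-\eta\chi_{ij})+O(\varepsilon^2)$. The mean idle time of $Q_i$ is 0 when it contains a holder and $d$ otherwise, which gives (1). A sweeper lacks a holder with probability $O(\varepsilon)$. □

**Comment:** A constant window has $\kappa=1/W$, so $\eta=0$ and the dependence on order vanishes. Everything that follows comes from $\eta>0$.

### 4.3 Motion of the Phases

Now let the core be an induced subgraph of a contention graph. Call the other links **outer**, and assume:

**Condition 1:** Every outer link is adjacent to all links of at least two of the $Q_i$.

The core is *running* if no outer link transmits and every core clique has started a transmission within the last $T+W$ slots. While the phases of the $Q_i$ stay more than $3W$ slots apart, all outer links are blocked and the core keeps running.

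Measure time $s$ in units of $T$ rounds. Let $x_i(s)$ be the phase of the latest transmission of $Q_i$, divided by $T$ and lifted to the real line. Scale the sweeper phases in the same way.

**Lemma 5:** Fix $S,\xi>0$. There is $a>0$ such that, for large $T$ and any running initial state, the following holds with probability at least $1-e^{-aT}$. For all $s'\le s\le S$ before two of the $x_i$ come within $\xi$ modulo 1,

$$\Big|x_i(s)-x_i(s')-\int_{s'}^{s}\Big(v_0+\mu\sum_{j\ne i}\chi_{ij}\Big)\Big|\le O(\varepsilon^2)(s-s')+\xi,\tag{2}$$

and each sweeper moves by at most $O(\varepsilon)(s-s')+\xi$.

**Proof:** Cesàro averages of a finite chain converge to stationary laws. So we can choose $R\ge\varepsilon^{-2}$ such that Lemma 4 holds for expected averages over $R$ rounds, from every state and for every order.

Divide time into blocks of $R$ rounds. A block is *clear* if, at its start, no sweeper is within $\Delta_0=5RW$ slots of any $Q_i$. Different sweepers are nonadjacent, so their mutual order is irrelevant. During a clear block the network thus follows a round chain, apart from a bounded number of contentions at its ends. The expected increments are those of Lemma 4, and the increments are bounded. By Azuma's inequality, it suffices to show that the number of unclear blocks has a geometric tail, uniformly in $T$.

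Let $Y$ range over the differences, in slots, between the phase of a $Q_i$ and that of a sweeper. In clear blocks every $Y$ has uniformly positive drift. Hence there is $\Delta_1$ such that, with probability at least $1/2$, no $Y$ falls $\Delta_1$ below its initial value during a run of consecutive clear blocks.

At an unclear block, some $Y$ is within $\Delta_0$ of a multiple of $T$. Settle the state. This moves each phase by at most $W$ and makes all $w_i$ and $y_{ij}$ transmit. By Lemma 2(ii), delay all the $w_i$ by a common amount exceeding $2(\Delta_0+\Delta_1+W)$. A bounded amount can be chosen so that every $Y$ ends more than $\Delta_0+\Delta_1$ from the multiples of $T$. Keep the phases fixed until the end of the current block.

Suppose this forcing occurs at each unclear block that ends a run, and no $Y$ falls by $\Delta_1$ during the runs. Then each forcing takes some $Y$ past a multiple of $T$ for good. Only boundedly many multiples can be passed by time $S$. So from any state, with probability bounded away from zero, only boundedly many further blocks are unclear. The Markov property gives the geometric tail. □

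### 4.4 Locking

Suppose $Q_1,\dots,Q_k$ lie in this cyclic order. Let $g_i$ be the length of the forward arc from $Q_i$ to the next clique. For a constant $\gamma$, call a running state **locked** if every $g_i\ge\gamma$.

**Lemma 6:** One can choose $\gamma>0$, and $K,N$ polynomially bounded in $k$, so that the following hold.

(i) There is $a>0$ such that, for large $T$ and from any locked state, with probability at least $1-e^{-aT}$ the core keeps running for time $1/d$ and is then locked again.

(ii) Fix any $0<\delta<\gamma$. From a running state with $g_1,\dots,g_{k-1}=\delta+O(1/T)$, the core becomes locked within time $2\gamma/\mu$, with probability tending to 1.

**Proof:** We choose $\gamma\le1/(5k)$ and then $\varepsilon$, both as sufficiently small inverse polynomials in $k$. Lemma 4 then determines $N$.

(i) Apply Lemma 5 with $\xi=\varepsilon^2$. During time $1/d$ the gaps change by $O(\varepsilon)$, so the core keeps running. Relative to the $Q_i$, each sweeper makes one lap at uniform speed, up to an error $O(\varepsilon)$. The time average of $\chi_{ij}$ is therefore the length of the forward arc from $Q_i$ to $Q_j$, up to $O(\varepsilon)$.

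The sum of these lengths for $Q_{i+1}$ exceeds the sum for $Q_i$ by $1-kg_i$. By (2), the gap $g_i$ changes by

$$\frac\mu d\,(1-kg_i)+O(\varepsilon^2).\tag{3}$$

Since $\mu$ is a fixed positive multiple of $\varepsilon$, this is positive when $g_i\le1/(2k)$. A larger gap stays above $1/(2k)-O(\varepsilon)\ge\gamma$.

(ii) Put $\ell(s)=\delta+\mu s$, and apply Lemma 5 with $\xi$ much smaller than $\delta$. Suppose $g_1,\dots,g_{k-1}$ have stayed in $[\ell/2,2\ell]$ up to a time $s$ with $\ell(s)\le2\gamma$.

Each sweeper has then spent time $O((1+s)\ell(s))$ in the short arc from $Q_1$ to $Q_k$. Whenever all sweepers are outside this arc, $\sum_j\chi_{ij}=i-1$, so each of the short gaps grows at rate $\mu$. By (2),

$$|g_i(s)-\ell(s)|\le O\big(\mu(1+s)\ell(s)+\varepsilon^2s+\xi\big)\le O(\varepsilon+\gamma)\,\ell(s)+O(\xi)<\ell(s)/4 .$$

The supposition therefore persists until $\ell(s)=2\gamma$. At that time all the gaps are at least $\gamma$. □

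### 4.5 The Lock-Out Theorem

From now on, the core has the parameters of Lemma 6.

**Condition 2:** $I$ is an independent set containing an outer link. Every link adjacent to $I$ has at least two neighbors in $I$. Each $w_i$, and each neighbor of a $w_i$, is in $I$ or adjacent to it.

**Theorem 4:** Under Conditions 1 and 2, there is $a'>0$ such that, for large $T$, the stationary probability that all links of $I$ are transmitting is at most $e^{-a'T}$.

**Proof:** Let $F$ be this set of states, and let $a$ be as in Lemma 6(i). We describe a route from any state of $F$ to a locked state. Below, $C$ depends on the graph but not on $\delta$ or $T$.

*Separate.* By Lemma 2(ii), at most $C\delta T$ forced steps make the phases of $I$ pairwise $\delta T$ apart. All neighbors of $I$ are now blocked.

*Gather.* While these phases stay separated, they are independent random walks with steps uniform on $\{0,\dots,W_0-1\}$. Consider the event that, over $T^2$ rounds, they stay $\delta T/2$ apart and end in an arc of length $2|I|\delta T$. By Donsker's theorem, its probability is at least some $c(\delta)>0$. Compactness makes this bound uniform in the initial phases.

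*Hand over.* Align $I$ in at most $C\delta T$ forced steps, and settle. By Condition 2, all transmitting neighbors of $w_i$ have the phase of $I$. So every $w_i$ transmits, with that phase. Delay $w_i$ by $(i-1)\lceil\delta T\rceil$ slots and settle again. By Condition 1 no outer link transmits, and the core is running.

*Spread.* Lemma 6(ii) now gives a locked state with probability at least $1/2$.

The route takes at most $T^4$ slots and has probability at least $\tfrac12c(\delta)e^{-C\delta T}$. Since $a$ does not depend on $\delta$, we can fix $\delta$ so that this exceeds $e^{-aT/2}$ for large $T$. Once locked, the core runs for at least $H=\lfloor e^{aT}/2\rfloor$ slots with probability at least $1/2$, by Lemma 6(i). During that time $F$ is not visited.

Let $E_t$ be the event that the state is in $F$ at slot $t$ and outside $F$ throughout $(t+T^4,t+H]$. Then $\Pr(E_t)\ge\frac12e^{-aT/2}\Pr(F)$. Among $H$ consecutive values of $t$, at most $T^4+1$ of the events $E_t$ can occur. By stationarity,

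$$\Pr(F)\le 2e^{aT/2}(T^4+1)/H .\qquad\square$$

## 5. IMPLICATIONS AND APPLICATIONS

*Unit disk networks* – Take the core of order 3. Add a link $z_0$ adjacent to $Q_1\cup Q_2\cup Q_3$. For each pair, add a link $z_{ij}$ adjacent to $Q_i\cup Q_j$ and to $X_{ij}\setminus\{y_{ij}\}$. Appendix C realizes this as a unit disk graph.

**Proof of Theorem 1(b):** An independent set contains at most three sweeper links. If it meets some $Q_i$, it contains at most three links outside the sweepers. Hence the unique MIS consists of the four $z$-links and the three $y$-links. Conditions 1 and 2 hold with $I$ equal to this set, so Theorem 4 applies. □

*Unbounded loss of throughput* – Suppose a graph contains $k\ge2$ disjoint designated cliques. To **guard** them, add $n\ge2$ links for each pair of them, adjacent to exactly the links of those two cliques.

**Lemma 7:** If one guard is transmitting, one can force a state in which all guards transmit.

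**Proof:** Say the guard belongs to the pair $\{i,j\}$. All transmitting links of these two cliques share its phase. After settling, all guards of the pair therefore transmit. Give two of them different phases, so that clique $i$ is silent.

Settle again. A guard of any pair $\{i,l\}$ has transmitting neighbors only in clique $l$, so it transmits. Give two guards of each such pair different phases. Now all designated cliques are silent, and a last settling starts the remaining guards. □

By stationarity, $\Pr(\text{some guard transmits})\le CT\Pr(\text{all guards transmit})$.

**Proof of Theorem 2:** Take the core of order 2 and guard $Q_1,Q_2$ with $n\ge3$ links. Every MIS consists of the guards and one sweeper link. Theorem 4, with $I$ the set of guards, and Lemma 7 give the exponential bound. The core is a union of three cliques, so its total throughput is at most 3. The lower bound was proved in section 3.1. □

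*Hardness of correcting BoE* – Finding the MIS is itself hard, as noted in [1]. Theorem 3 shows that a separate difficulty remains when the BoE value is already known.

**Proof of Theorem 3:** We reduce from 3-colorability [12]. Given a graph $\Gamma$, take the core of order $k=2|V(\Gamma)|$ and assign two indices $i$ to each vertex of $\Gamma$.

Replace each $Q_i$ by three copies $Q_i^1,Q_i^2,Q_i^3$. Join two links if their originals are equal or adjacent. Also join all of $Q_i^c$ to all of $Q_j^{c'}$ in two cases:

- $i,j$ belong to the same vertex and $c\ne c'$;
- $i,j$ belong to adjacent vertices and $c=c'$.

Guard the $k$ cliques $\bigcup_cQ_i^c$ with $n=k+4$ links per pair. The resulting graph has polynomial size.

An independent set that meets the designated cliques has at most $k$ links in them and omits at least $n$ guards. So every MIS contains every guard. Let $v$ be a guard.

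Suppose $\Gamma$ has a proper 3-coloring. The copies it selects, together with the sweepers, induce a core. Each unselected copy is fully adjacent to both selected copies of its vertex, so Condition 1 holds. Condition 2 holds with $I$ the set of guards. Theorem 4 and Lemma 7 give $Th_v\to0$.

Suppose $\Gamma$ is not 3-colorable, and settle an arbitrary state. If no guard transmitted, all designated cliques would transmit with distinct phases. One transmitting link from each would form an independent set, and so define a proper coloring. Hence some guard transmits. By Lemmas 7 and 2, we can force all guards to transmit, with phases any fixed distance apart.

The guards then succeed, and their phases are independent random walks, until all guards of some clique come within $3W$ slots of one another. The differences among four such walks form a transient three-dimensional walk. With a large enough fixed separation, no such meeting occurs for $T/(8W)$ rounds, with probability at least $1/2$.

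Thus from any state, after a bounded expected number of rounds, there begins a stretch of order $T$ rounds in which $v$ always succeeds. It follows that $Th_v\to1$. □

## 6. CONCLUSIONS

In the model studied here, with no retry limit, the MIS principle is valid on all graphs exactly when the window is constant. Even the table $(W_0,W_0+1)$ destroys it. Backoff changes only a bounded number of slots per packet, but fixed-length packets store those changes in their phases, where they accumulate.

The results are asymptotic in $T$, and the crowds may have to be very large. They do not conflict with the accuracy that [1] observed on small networks at ordinary packet lengths. We have not treated RTS/CTS, variable packet lengths, or the legacy DCF convention under which the slot in which a neighbor starts is not counted.

## APPENDIX A: TWO CONTENDING LINKS

Observe two adjacent links after each busy period. Using draws of 1 and 2, we can make them start in alternate slots. This leads from any state to the state in which both are at stage 0, the first has just succeeded, and the second has counter 1. That state can recur after two busy periods, or after three by way of a collision. So the chain converges exponentially fast to a unique stationary law, which is symmetric in the two links.

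**Proof of Lemma 1:** Suppose one link has just succeeded and the other has counter $r$. Let $f(r)$ be the expected number of further busy periods, up to and including the next collision.

If $r\le W_0$, the next busy period is a collision with probability $1/W_0$. Otherwise the new loser's counter is again at most $W_0$. So $f(r)=W_0$.

If $r>W_0$, the winner keeps winning until the other counter is at most $W_0$. Each win lowers that counter by at least 1, and by $(W_0+1)/2$ on average. Using Wald's identity for the second bound,

$$f(r)\le\max(W_0,r),\qquad f(r)\le W_0+\frac{2r}{W_0+1}.$$

After a collision, the next busy period is another collision with positive probability. Otherwise it leaves a counter $r\le W-1$. If $W_0<W$, the first bound gives $1/\kappa<W$, which proves the first claim.

For the two 802.11 tables, the second bound gives $1/\kappa<138$ and $1/\kappa\le95$. Their values of $\bar W$ are $2032/7$ and $3040/7$, which are larger. □

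## APPENDIX B: PROOF OF LEMMA 3

The stage and counter of a link whose attempts all collide form the *colliding chain*. It has one recurrent class and is aperiodic, so it converges exponentially fast. In equilibrium it starts with probability $p$ per slot.

After a start, it starts in any prescribed later slot with probability bounded away from zero. Hence there is $c>0$ such that, in equilibrium, it is silent in two prescribed slots with probability at most $1-p-c$.

The links of a crowd are unblocked in the same slots, which we call the crowd's slots. Such a slot is **low** if at most one of them starts. Between low slots, they are independent colliding chains.

Put $b=N^2$. A low slot is **fresh** if none of the crowd's previous $2b$ slots was low. In that case the crowd was the holder throughout those slots, using one per round. A fresh slot is **isolated** if no other low slot of any crowd occurs within $b$ rounds of it.

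Call a frequency *small* if it is at most $q$ times a negligible quantity. Mixing errors after $b/2$ steps are $\mathrm{poly}(k,N)e^{-c'N^2}$ for some $c'>0$, and so are small.

*Step 1: fresh slots.* Condition on the state $b$ rounds earlier and compare with independent colliding chains. A given crowd has a fresh low slot in a given round with probability $O(Nq)$. The same comparison for two crowds shows that fresh slots of different crowds within $b$ rounds of each other have frequency at most $\mathrm{poly}(k,N)q^2$. This is small.

*Step 2: other low slots.* Suppose the first low slot after a fresh one comes within $2b$ of the crowd's slots. Then all but two of its links follow colliding chains and are silent in both slots. This has frequency at most $\mathrm{poly}(N)(1-p-c)^{N-2}$, plus a mixing error, so it is small.

From any state of a crowd, at least $N/W$ of its links start together within $W$ of its slots. Until the next low slot, each of them independently starts in any given slot with probability bounded away from zero. So with probability at least $1/2$, none of the crowd's slots $W+1,\dots,W+2b$ is low. The expected number of low slots before the next fresh one is therefore $O(b)$.

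Together with step 1, this shows that low slots have frequency at most $\mathrm{poly}(k,N)q$, and that non-isolated low slots have small frequency.

*Step 3: the state between low slots.* If a sensor has no holder, then within one round it acquires one or its $M$-crowd has a low slot. So all sensors have holders in a given round, except with negligible probability.

Condition on such a state at round $t-b$. Define an ideal process in which the holders are permanent. Each clique containing a holder uses one slot per round, and all its attempts count as collisions. The links in it that are not blocked from outside are then independent colliding chains. The other cliques evolve independently, as a lone link or as the pair of appendix A.

The real and ideal processes agree up to and including the starts in the first low slot. A low slot occurs within these $b$ rounds with negligible probability. This proves (i).

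*Step 4: releases.* In the ideal process, let $E$ be the event that holder $C$ is silent in round $t$. Up to a small error, $E$ has probability $(1-p)^{|C|}$, independently of the other links.

The probability of $E$ together with an earlier low slot is small. If that slot lies in the first $b/2$ rounds, use its negligible probability and the mixing over the remaining rounds. If it lies later, use the two-slot bounds of steps 1 and 2.

So real releases have the frequencies stated in (ii), up to small errors, and we may discard the non-isolated ones. After an isolated release, the next crowd of that sensor to be unblocked has no low slot, and so becomes the holder. An isolated low slot that is not a release changes no holder: either one link of the crowd starts, or the slot is idle and the crowd starts in the next one. This proves (ii). □

## APPENDIX C: COORDINATES OF THE UNIT DISK NETWORK

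Take sensing range 1 and place $z_0$ at $(0,-0.51/\sqrt3)$. Place the links of the pair $\{1,2\}$ as follows, with each crowd in a sufficiently small neighborhood of its point.

| Links | Position |
|---|---|
| $w_1,\ w_2$ | $(\mp0.51,\ 0)$ |
| $B_{12},\ B_{21}$ | $(\mp0.49,\ 0.10)$ |
| $z_{12}$ | $(0,\ 0.72)$ |
| $M_{12}$ | $(0,\ 0.90)$ |
| $u_{12},\ u_{21}$ | $(\mp0.49,\ 1.05)$ |
| $y_{12}$ | $(0,\ 1.80)$ |

Rotate by $120^\circ$ and $240^\circ$ about $z_0$ to place the remaining links. For example, $B_{13}$ is near $(-0.587,-0.067)$.

Up to symmetry, the longest edges are $z_{12}B_{13}$ (0.982), $B_{12}B_{21}$ and $u_{12}u_{21}$ (0.980), $u_{12}B_{12}$ (0.950), and $M_{12}B_{12}$ (0.938). The shortest non-edges are $B_{12}w_2$ (1.005), $z_0z_{12}$ (1.014), $w_1w_2$ (1.020), $M_{12}w_1$ (1.034), and $u_{12}w_1$ (1.050).
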